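# The Duality Theorem of Linear Programming for Kernels without Semicontinuity

Claude

*Autonomous unpublished manuscript*

Let $X$ and $Y$ be non-empty compact Hausdorff spaces. Let $\Phi$, $g$ and $f$ be universally measurable functions on $X\times Y$, $X$ and $Y$ respectively, such that $\Phi$, $g$ and $-f$ are bounded below; these three may take the value $+\infty$. For measures¹⁾ $\mu$ on $Y$ and $\nu$ on $X$ we write

$$\Phi\mu(x)=\int\Phi(x,y)\,d\mu(y),\qquad \nu\Phi(y)=\int\Phi(x,y)\,d\nu(x),\qquad \langle\nu,\mu\rangle=\iint\Phi\,d\nu\,d\mu .$$

The primal and dual problems have the feasible sets and values

$$\mathscr M=\{\mu;\ \Phi\mu\le g\text{ on }X\},\qquad M=\sup_{\mu\in\mathscr M}\int f\,d\mu,$$

$$\mathscr M'=\{\nu;\ \nu\Phi\ge f\text{ on }Y\},\qquad M'=\inf_{\nu\in\mathscr M'}\int g\,d\nu,$$

where $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. Fubini's theorem gives $M\le M'$.

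Ohtsuka [9, Theorem 3] proved that $\mathscr M'\ne\emptyset$ and $M=M'$ when $M$ is finite, $\Phi$, $g$ and $-f$ are lower semicontinuous, and one of the following holds:

(i) $f>0$; (ii) $\Phi(x_0,\cdot)>0$ and $g(x_0)<\infty$ for some $x_0$; (iii) $f<0$; (iv) $\sup\Phi<0$.

His Theorem 4 admits a bounded upper semicontinuous $g$ instead. Yamasaki [13] related these results to programs in paired spaces.

We ask what is really needed of the kernel. If $\Phi$ is bounded, $\inf\Phi>0$ and $f=g=1$, then $M=M'$ means that the game with payoff $\Phi$ has a value. The example of Sion and Wolfe [12] shows that some condition is required, and two kinds of sufficient condition are classical. One is lower semicontinuity in $y$ or upper semicontinuity in $x$ (Glicksberg [4], Kneser [8], Fan [3]). The other is a condition on iterated limits (Young [14], Simons [11]). In the second direction Holzman [6], extending Hanneke, Livni and Moran [5], proved that all subgames of a win-lose game have a value exactly when none of them is the game of naming the larger integer. Further sufficient conditions for individual discontinuous games are given in [2] and [10].

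We shall see that, for bounded kernels on metrizable spaces, the obstruction is the failure of both semicontinuities and of the iterated limit condition along one and the same pair of sequences. Let $\Phi$ be bounded. A pair of sequences $(x_i)$, $(y_j)$ is a *ladder* if the iterated limits

$$\alpha=\lim_j\lim_i\Phi(x_i,y_j),\qquad \beta=\lim_i\lim_j\Phi(x_i,y_j)$$

exist and $\alpha>\beta$. Its *height* is $\alpha-\beta$, and it is unchanged on passing to subsequences. The ladder is *critical* if the sequences converge, say $x_i\to x_*$ and $y_j\to y_*$, and

(U) $\quad\lim_i\Phi(x_i,b)>\Phi(x_*,b)$ for some $b\in Y$,

(L) $\quad\lim_j\Phi(a,y_j)<\Phi(a,y_*)$ for some $a\in X$.

Theorem 3 shows that, *for a bounded kernel on compact metrizable spaces with $\inf\Phi>0$ or $\sup\Phi<0$, Ohtsuka's conclusion holds for all lower semicontinuous $g$ and $-f$ with finite $M$ if and only if there is no critical ladder.* It also treats bounded kernels of arbitrary sign, under strict feasibility. The sufficiency comes from Theorem 2, which is valid on all compact Hausdorff spaces and contains Theorems 3 and 4 of [9], unbounded kernels included. We prove necessity only for bounded kernels on metrizable spaces.

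---

1) Measures are non-negative Radon measures, and $\delta_x$ is the unit mass at $x$. By Fubini's theorem $\Phi\mu$ and $\nu\Phi$ are universally measurable. We write $\|\Phi\|=\sup|\Phi|$ and $h^+=\max(h,0)$.

---

The primal problem is called *strictly feasible* if $\Phi\mu^*\le g-\varepsilon$ for some $\varepsilon>0$ and some $\mu^*$ with $\int f\,d\mu^*>-\infty$. The dual problem is *strictly feasible* if $\nu^*\Phi\ge f+\varepsilon$ for some $\varepsilon>0$ and some $\nu^*$ with $\int g\,d\nu^*<\infty$.

For bounded $\Phi$, *transposition* means exchanging $X$ and $Y$ and replacing $\Phi,f,g$ by $-\Phi,-g,-f$. It replaces $(M,M')$ by $(-M',-M)$, preserves ladders and their heights, and interchanges (U) and (L).

We shall use the minimax theorem of Kneser and Fan [8], [3] in the following form. If $C$ is a compact convex set, $E$ is a convex set, and $L:C\times E\to\mathbf R$ is affine in each variable and upper semicontinuous in the first, then $\max_C\inf_E L=\inf_E\max_C L$.

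On general compact spaces we need a substitute for convergent sequences. Let $\mathscr H$ be a family of universally measurable functions on a compact space, each bounded below. A *defect* of $\mathscr H$ is a pair $(A,K)$, with $A$ universally measurable and $K$ compact, such that

$$\sup_A h<\inf_K h\qquad\text{for some }h\in\mathscr H .$$

For bounded $\Phi$ consider the families

$$\mathscr G=\{g\}\cup\{-\Phi\mu;\ \mu\text{ a measure on }Y\},\qquad \mathscr F=\{-f\}\cup\{\nu\Phi;\ \nu\text{ a measure on }X\}.$$

We denote by $\gamma(\Phi,f,g)$ the infimum of the numbers $\gamma\ge0$ with the following property.

(∗) For each defect $(A,K)$ of $\mathscr G$ and each defect $(B,L)$ of $\mathscr F$, there are decreasing sequences of open sets $U_i\supset K$ and $V_j\supset L$ such that every ladder with $x_i\in A\cap U_i$ and $y_j\in B\cap V_j$ has height at most $\gamma$.

LEMMA 1. *Let $\Phi$ be bounded.*

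(a) *If $\Phi$ and $-f$ are lower semicontinuous, then $\gamma(\Phi,f,g)=0$.*

(b) *If $X,Y$ are metrizable and $g,-f$ are lower semicontinuous, then $\gamma(\Phi,f,g)$ is at most the supremum of the heights of the critical ladders, taken as $0$ if there are none. The hypothesis on $g$ may be dropped if* (U) *is deleted from the definition of a critical ladder, and the hypothesis on $f$ may be dropped if* (L) *is deleted.*

PROOF. In case (a) every $h\in\mathscr F$ is lower semicontinuous. If $h$ defines the defect $(B,L)$, the open set $\{h>\sup_Bh\}$ contains $L$ and misses $B$. We take it for every $V_j$.

In case (b) let $U_i$ and $V_j$ be the $1/i$-neighbourhood of $K$ and the $1/j$-neighbourhood of $L$. Given a ladder as in (∗), pass to subsequences with $x_i\to x_*\in K$ and $y_j\to y_*\in L$. The function $h$ defining $(A,K)$ satisfies $\sup_ih(x_i)<h(x_*)$. If $g$ is lower semicontinuous, $h$ must therefore be of the form $-\Phi\mu$. Fatou's lemma gives

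$$\int\limsup_i\Phi(x_i,y)\,d\mu(y)>\Phi\mu(x_*).$$

Hence $\limsup_i\Phi(x_i,b)>\Phi(x_*,b)$ for some $b$, and a subsequence satisfies (U). In the same way a subsequence satisfies (L) if $-f$ is lower semicontinuous. ∎

The next lemma passes from measures to points. It is a one-sided form of the known invariance of double limit conditions under convex hulls, which goes back to Pták; see Cascales, Marciszewski and Raja [1] for the quantitative two-sided statement.

LEMMA 2. *Let $\Phi$ be bounded and $\gamma\ge0$. Let $\nu_i$ and $\mu_j$ be finitely supported measures of masses at most $p$ and $q$ respectively. Suppose that the iterated limits exist and*

$$\lim_j\lim_i\langle\nu_i,\mu_j\rangle-\lim_i\lim_j\langle\nu_i,\mu_j\rangle>\gamma pq .$$

*Then there is a ladder of height greater than $\gamma$ with $x_n\in\operatorname{supp}\nu_{i_n}$ and $y_n\in\operatorname{supp}\mu_{j_n}$, where $(i_n)$ and $(j_n)$ are strictly increasing.*

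PROOF. We first replace the $\nu_i$ by points. Let $Z$ be the countable union of their supports. After passing to a subsequence, $u(x)=\lim_j\Phi\mu_j(x)$ exists for all $x\in Z$. Choose $\theta>\gamma q$ such that $\theta p$ is less than the difference of the iterated limits, and put

$$E_j=\{x\in Z;\ \Phi\mu_j(x)-u(x)>\theta\}.$$

The difference of the iterated limits equals $\lim_j\lim_i\int(\Phi\mu_j-u)\,d\nu_i$, and

$$\int(\Phi\mu_j-u)\,d\nu_i\le\theta p+2q\|\Phi\|\,\nu_i(E_j).$$

So there is $c>0$ with $\liminf_i\nu_i(E_j)\ge c$ for all large $j$.

Map $Z$ into $\{0,1\}^{\mathbf N}$ by the indicator functions of the $E_j$. Along a subsequence, the images of the $\nu_i$ converge vaguely to a measure $\lambda$, and $\lambda\{t;\ t_j=1\}\ge c$ for large $j$. By Fatou's lemma the points having infinitely many coordinates equal to $1$ form a set of $\lambda$-measure at least $c$. Take such a point in the support of $\lambda$, and let $j_1<j_2<\cdots$ be the places of its ones.

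Each open and closed set $\{t;\ t_{j_1}=\dots=t_{j_n}=1\}$ has positive $\lambda$-measure. We can therefore choose $i_1<i_2<\cdots$ and

$$x_n\in\operatorname{supp}\nu_{i_n}\cap E_{j_1}\cap\dots\cap E_{j_n}.$$

Then $\Phi\mu_{j_m}(x_n)>u(x_n)+\theta$ for $n\ge m$. After a diagonal extraction all the following limits exist, and

$$\lim_m\lim_n\Phi\mu_{j_m}(x_n)-\lim_n\lim_m\Phi\mu_{j_m}(x_n)\ge\theta>\gamma q .$$

Now apply the same argument to the transposed kernel, with the measures $\mu_{j_m}$ to be replaced by points and the unit masses $\delta_{x_n}$ on the other side. Since the other side is changed only by passing to a subsequence, this gives the required ladder. ∎

A *charge* on a compact space $Z$ is a finite, non-negative, finitely additive function $\tau$ on the universally measurable sets. We write $\tau(h)$ for the integral of a bounded universally measurable $h$. If $h$ is only bounded below, we put $\tau(h)=\lim_k\tau(\min(h,k))$ and $\tau(-h)=-\tau(h)$. For $h\ge0$ we have $\tau(h)=\int_0^\infty\tau\{h>t\}\,dt$. The charges of mass at most $R$ form a weak\* compact convex set.

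Let $\bar\tau$ be the measure which agrees with $\tau$ on continuous functions. The use of finitely additive strategies, and of this passage to measures, is familiar in game theory; see for instance [7]. We say that $\tau$ *lies at* a defect $(A,K)$ if $\tau(Z\setminus(A\cap U))=0$ for every open $U\supset K$.

LEMMA 3. *Let $\mathscr H$ be a family of universally measurable functions on $Z$, each bounded below. Let $\tau$ be a charge and $\eta>0$. Then $\tau$ is a finite sum of charges*

$$\tau=\tau_0+\tau_1+\dots+\tau_N+\rho,$$

*where $\rho(Z)<\eta$, each of $\tau_1,\dots,\tau_N$ lies at a defect of $\mathscr H$, and*

$$\int h\,d\bar\tau_0\le\tau_0(h)\qquad\text{for all }h\in\mathscr H .$$

PROOF. Choose $\tau_1,\tau_2,\dots$ successively. Among the non-zero charges which lie at a defect and are dominated by $\tau-\tau_1-\dots-\tau_{l-1}$, let $\tau_l$ have mass at least half the supremum of their masses. Stop if there is no such charge. The masses are summable, so $\tau_0=\tau-\sum_{l\ge1}\tau_l$ dominates no non-zero charge lying at a defect. Let $\rho$ be a tail of the series with mass less than $\eta$.

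Suppose that $\int h\,d\bar\tau_0>\tau_0(h)$ for some $h\in\mathscr H$. Then $\bar\tau_0\{h>t\}>\tau_0\{h>t\}$ for some real $t$. By countable additivity and regularity there is a compact set $K$ with

$$\inf_Kh>t,\qquad \bar\tau_0(K)>\tau_0\{h>t\}.$$

With $A=\{h\le t\}$, the pair $(A,K)$ is a defect. Put

$$\tau'(E)=\inf\{\tau_0(E\cap A\cap U);\ U\supset K\text{ open}\}.$$

The infimum is a limit along a directed set, so $\tau'$ is a charge. It is dominated by $\tau_0$ and lies at $(A,K)$. Urysohn's lemma gives $\tau_0(U)\ge\bar\tau_0(K)$ for open $U\supset K$. Hence

$$\tau'(Z)\ge\bar\tau_0(K)-\tau_0\{h>t\}>0,$$

a contradiction. ∎

LEMMA 4. *Let $\tau$ be a charge with $\tau(Z\setminus E)=0$. Let $h,h_1,\dots,h_n$ be universally measurable, with $h$ bounded below, $\tau(h)<\infty$, and $h_1,\dots,h_n$ bounded. For each $\varepsilon>0$ there is a measure $\lambda$, supported by a finite subset of $E$, such that*

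$$\lambda(Z)\le\tau(Z),\qquad \int h\,d\lambda<\tau(h)+\varepsilon,\qquad \Big|\int h_i\,d\lambda-\tau(h_i)\Big|<\varepsilon\quad(1\le i\le n).$$

PROOF. Since $\tau(h)<\infty$, we have $\tau\{h>k\}\to0$ as $k\to\infty$. Take $k>0$ large. Divide $E\cap\{h\le k\}$ into finitely many universally measurable sets on which all the functions have small oscillation, and place the charge of each set at one of its points. The omitted set $\{h>k\}$ contributes a non-negative amount to $\tau(h)$ and a small amount to each $\tau(h_i)$. ∎

These lemmas give an estimate for problems in which the masses are bounded and violations of the constraints are penalized.

THEOREM 1. *Let $\Phi$ be bounded and $R,S>0$. Put*

$$P=\sup_{\mu(Y)\le R}\Big\{\int f\,d\mu-S\sup_X(\Phi\mu-g)^+\Big\},\qquad D=\inf_{\nu(X)\le S}\Big\{\int g\,d\nu+R\sup_Y(f-\nu\Phi)^+\Big\}.$$

*Then $D\le P+RS\,\gamma(\Phi,f,g)$.*

PROOF. Both $P$ and $D$ are finite. Call $\nu$ admissible if $\nu(X)\le S$ and $\int g\,d\nu<\infty$. Call $\mu$ admissible if $\mu(Y)\le R$ and $\int f\,d\mu>-\infty$.

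For a charge $\tau$ on $Y$ of mass at most $R$ and an admissible $\nu$, consider

$$\tau(\max(f,-n))-\tau(\nu\Phi)+\int g\,d\nu .$$

For each $\nu$ the maximum over $\tau$ is at least $D$, as one sees from point masses and the zero charge. By the minimax theorem, the charges for which the expression is at least $D$ for all admissible $\nu$ form a non-empty compact set. These sets decrease with $n$. A charge $\tau$ in their intersection satisfies

$$\tau(f)-\tau(\nu\Phi)+\int g\,d\nu\ge D\qquad\text{for all admissible }\nu .$$

By transposition there is a charge $\sigma$ on $X$, of mass at most $S$, with

$$\sigma(g)-\sigma(\Phi\mu)+\int f\,d\mu\le P\qquad\text{for all admissible }\mu .$$

Fix $\eta>0$ and $\gamma>\gamma(\Phi,f,g)$. Apply Lemma 3 to $\sigma$ with the family $\mathscr G$, and to $\tau$ with the family $\mathscr F$. We obtain $\sigma_0$, $\tau_0$, finitely many $\sigma_k$ lying at defects $(A_k,K_k)$, finitely many $\tau_l$ lying at defects $(B_l,L_l)$, and remainders of mass less than $\eta$. Below, $k,l\ge1$. Put

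$$\nu_0=\bar\sigma_0,\quad \mu_0=\bar\tau_0,\quad G=\int g\,d\nu_0+\sum_k\sigma_k(g),\quad F=\int f\,d\mu_0+\sum_l\tau_l(f).$$

Discard the remainders and use the inequality of Lemma 3. With a constant $C$ depending only on $\Phi,f,g,R,S$, we get

$$\langle\nu,\mu_0\rangle+\sum_l\tau_l(\nu\Phi)\le F+\int g\,d\nu-D+C\eta, \tag{1}$$

$$\langle\nu_0,\mu\rangle+\sum_k\sigma_k(\Phi\mu)\ge G+\int f\,d\mu-P-C\eta \tag{2}$$

for all admissible $\nu$ and $\mu$. Taking $\nu=0$ and $\mu=0$ shows that $F$, $G$ and all their terms are finite.

For each pair $(k,l)$ take open sets $U_i^{kl}\supset K_k$ and $V_j^{kl}\supset L_l$ as in (∗). Put $U_i^k=\bigcap_lU_i^{kl}$ and $V_j^l=\bigcap_kV_j^{kl}$, an empty intersection being the whole space. By Lemma 4 we choose finitely supported measures, alternately on $Y$ and on $X$, as follows.

At step $n\ge1$, first choose $\mu_n^l$ on $B_l\cap V_n^l$, of mass at most $\tau_l(Y)$, such that

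$$\int f\,d\mu_n^l>\tau_l(f)-\frac1n,\qquad |\langle\nu,\mu_n^l\rangle-\tau_l(\nu\Phi)|<\frac1n$$

for $\nu=\nu_0$ and for all $\nu=\nu_i^k$ with $i<n$. Then choose $\nu_n^k$ on $A_k\cap U_n^k$, of mass at most $\sigma_k(X)$, such that

$$\int g\,d\nu_n^k<\sigma_k(g)+\frac1n,\qquad |\langle\nu_n^k,\mu\rangle-\sigma_k(\Phi\mu)|<\frac1n$$

for $\mu=\mu_0$ and for all $\mu=\mu_j^l$ with $j\le n$.

The measures $\nu_i=\nu_0+\sum_k\nu_i^k$ and $\mu_j=\mu_0+\sum_l\mu_j^l$ are admissible. Expand $\langle\nu_i,\mu_j\rangle$ bilinearly. The inner limits of every term exist by construction, and after passing to subsequences so do the outer limits. Now $\lim_j\langle\nu_i,\mu_j\rangle$ is the left side of (1) for $\nu=\nu_i$, and $\lim_i\langle\nu_i,\mu_j\rangle$ is the left side of (2) for $\mu=\mu_j$. Therefore

$$\lim_i\lim_j\langle\nu_i,\mu_j\rangle\le F+G-D+C\eta,\qquad \lim_j\lim_i\langle\nu_i,\mu_j\rangle\ge F+G-P-C\eta .$$

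The second iterated limit thus exceeds the first by at least $D-P-2C\eta$.

A term containing $\nu_0$ or $\mu_0$ depends on at most one index and contributes nothing to this excess. The term $\langle\nu_i^k,\mu_j^l\rangle$ contributes at most $\gamma\,\sigma_k(X)\tau_l(Y)$. Otherwise Lemma 2 would give a ladder of height greater than $\gamma$ with $x_n\in A_k\cap U_n^{kl}$ and $y_n\in B_l\cap V_n^{kl}$, because these open sets decrease with $n$. Summing over $k$ and $l$ gives

$$D-P-2C\eta\le\gamma RS .$$

Let $\eta\to0$ and $\gamma\to\gamma(\Phi,f,g)$. ∎

In the following duality theorem $\Phi$ need not be bounded above. We write $\Phi_k=\min(\Phi,k)$, and denote by $M_k$ the primal value for the data $\Phi_k$, $f$, $g+1/k$. The numbers $M_k$ decrease with $k$.

THEOREM 2. *Suppose that $\gamma(\Phi_k,f,g)=0$ for all large $k$, and that the dual problem is strictly feasible for some kernel $\Phi_k$. Then $\mathscr M'\ne\emptyset$ and $M\le M'\le\lim_kM_k$. Moreover $M=M'$ in each of the following cases:*

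(a) *$\Phi$ is bounded and the primal problem is strictly feasible;*

(b) *$-f$ and all the functions $\Phi(x,\cdot)$ are lower semicontinuous.*

PROOF. There are $\nu^*$ and $\varepsilon>0$ with $\int g\,d\nu^*<\infty$ and $\nu^*\Phi_k\ge f+\varepsilon$ for all large $k$. In particular $\nu^*\in\mathscr M'$ and $M'<\infty$. There is nothing more to prove if $M'=-\infty$, so let $M'$ be finite. Put

$$R=1+\frac1\varepsilon\Big(\int g\,d\nu^*-M'\Big).$$

Fix a large $k$. Given $\nu$, let $t=\sup(f-\nu\Phi_k)^+$. Then $(\varepsilon\nu+t\nu^*)/(\varepsilon+t)\in\mathscr M'$, which implies $\int g\,d\nu+Rt\ge M'$. Thus, for the kernel $\Phi_k$, the number $D$ of Theorem 1 is at least $M'$ for every $S$. Hence so is $P$, and there is $\mu_k$ with $\mu_k(Y)\le R$ and

$$\int f\,d\mu_k-S\sup(\Phi_k\mu_k-g)^+>M'-\frac1k .$$

Since $\int f\,d\mu_k\le R\sup f^+$, a sufficiently large $S$ yields

$$\mu_k(Y)\le R,\qquad \Phi_k\mu_k\le g+\frac1k,\qquad \int f\,d\mu_k>M'-\frac1k. \tag{3}$$

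This proves $M'\le\lim M_k$.

In case (a), let $\Phi\mu^*\le g-\varepsilon'$ with $\varepsilon'>0$ and $\int f\,d\mu^*$ finite. For large $k$ we have $\Phi_k=\Phi$, and so

$$\frac{\varepsilon'\mu_k+k^{-1}\mu^*}{\varepsilon'+k^{-1}}\in\mathscr M .$$

Integrating $f$ and letting $k\to\infty$ gives $M\ge M'$.

In case (b), let $\mu$ be a vague cluster point of $(\mu_k)$. By (3) and semicontinuity, $\Phi_n\mu\le g$ for every $n$, and $\int f\,d\mu\ge M'$. Monotone convergence gives $\mu\in\mathscr M$, and again $M\ge M'$. ∎

REMARK 1. Theorems 3 and 4 of [9] follow from case (b). Let $\Phi$ and $-f$ be lower semicontinuous and $M$ finite; no condition on $g$ beyond the standing ones is needed. Lemma 1(a) gives $\gamma(\Phi_k,f,g)=0$, so only strict feasibility has to be checked.

Under (iii) take $\nu^*=0$. Under (ii) take a large multiple of $\delta_{x_0}$.

Under (iv), the finiteness of $M$ forces $f\le0$, because any point mass may be added to a feasible measure. Then either (iii) holds, or $f(y)=0$ for some $y$. In the latter case a large multiple of $\delta_y$ is in $\mathscr M$ and $0\in\mathscr M'$, so $M=M'=0$.

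Under (i), no probability measure $\lambda$ satisfies $\Phi\lambda\le0$ on $\{g<\infty\}$, since adding multiples of $\lambda$ would make $M$ infinite. The vaguely open sets $\{\lambda;\ \Phi_k\lambda(x)>0\}$, where $g(x)<\infty$ and $k\ge1$, therefore cover the probability measures. By compactness there are $k$ and a finite set $E\subset\{g<\infty\}$ with $\min_\lambda\max_{x\in E}\Phi_k\lambda(x)>0$. The minimax theorem gives a measure $\nu$ on $E$ with $\inf\nu\Phi_k>0$, and a large multiple of $\nu$ serves as $\nu^*$.

We come to the exact condition announced at the beginning.

THEOREM 3. *Let $X$ and $Y$ be compact metrizable spaces, and let $\Phi$ be bounded and universally measurable. The following are equivalent.*

(A) *$\Phi$ has no critical ladder.*

(B) *For every real constant $r$ and all lower semicontinuous $g$ and $-f$, the two problems with kernel $\Phi+r$ have equal values whenever both are strictly feasible.*

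*If $\inf\Phi>0$ or $\sup\Phi<0$, they are also equivalent to:*

(C) *For all lower semicontinuous $g$ and $-f$ such that $M$ is finite, $\mathscr M'\ne\emptyset$ and $M=M'$.*

*The equivalences remain true if $g$ is allowed to be merely universally measurable and* (U) *is deleted from the definition of a critical ladder. The same holds for $f$ and* (L), *and for both changes together.*

PROOF. Adding a constant to $\Phi$ does not affect critical ladders. So (A) implies (B), by Lemma 1(b) and Theorem 2(a).

Assume (A) and $c=\inf\Phi>0$. We show that $M=M'$ whenever $\mathscr M\ne\emptyset$. In that case $g\ge0$ and $M\ge0$. If $g\equiv\infty$, then either $M=\infty$, or $f\le0$ and $M'\le0$. Otherwise put $N=(1+\sup f^+)/c$, so that $(N\delta_x)\Phi\ge f+1$ for every $x$. If $\inf g=0$, this gives $M'\le0\le M$. If $\inf g>0$, both problems are strictly feasible and (B) applies. Thus (C) holds.

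If $\sup\Phi<0$ and $M$ is finite, then $f\le0$ as in Remark 1. So $\mathscr M'\ne\emptyset$, and the preceding paragraph applies to the transposed problem.

For the converse, suppose that there is a critical ladder and that $c=\inf\Phi>0$. We shall construct bounded positive $f$ and $g$, with $g$ and $-f$ lower semicontinuous, such that $M<M'$. For such data both problems are strictly feasible and both values are finite. Translation of the kernel then disproves (B) in general, and transposition disproves (C) when $\sup\Phi<0$.

Neither sequence of a ladder has a constant subsequence, for that would give $\alpha=\beta$. We may therefore assume $x_i\notin\{a,x_*\}$ and $y_j\notin\{b,y_*\}$. Define

$$\varphi(y)=\liminf_i\Phi(x_i,y),\qquad \psi(x)=\limsup_j\Phi(x,y_j).$$

Then $\varphi(y_j)\to\alpha$ and $\psi(x_i)\to\beta$. Since $\Phi(a,b)>0$, we can choose $t$ with

$$\beta<t<\alpha,\qquad t\,\Phi(a,b)\ne\psi(a)\varphi(b). \tag{4}$$

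After discarding finitely many terms, $\psi(x_i)\le t$ for all $i$ and $\inf_j\varphi(y_j)>t$. By (U) and (L), a large $N\ge1$ satisfies

$$N\Phi(x_*,b)+\psi(x_*)<g_\infty:=N\varphi(b)+t,\qquad N\Phi(a,y_*)+\varphi(y_*)>f_\infty:=N\psi(a)+t. \tag{5}$$

Put

$$g(x)=\begin{cases}N\Phi(a,b)+\psi(a),&x=a,\\ N\Phi(x_i,b)+t,&x=x_i,\\ g_\infty,&x=x_*\ne a,\\ (N+1)\|\Phi\|&\text{elsewhere},\end{cases}\qquad f(y)=\begin{cases}N\Phi(a,b)+\varphi(b),&y=b,\\ N\Phi(a,y_j)+t,&y=y_j,\\ f_\infty,&y=y_*\ne b,\\ c&\text{elsewhere}.\end{cases}$$

Both functions lie between $c$ and $(N+1)\|\Phi\|$. By (5), whether or not $a=x_*$ or $b=y_*$,

$$g(x_i)\to g_\infty\ge g(x_*),\qquad f(y_j)\to f_\infty\le f(y_*).$$

Hence $g$ and $-f$ are lower semicontinuous. The definitions also give

$$Ng(a)+g_\infty=Nf(b)+f_\infty .$$

Call this number $W$. We prove $M<W\le M'$.

Let $\nu\in\mathscr M'$. Fatou's lemma gives $\int\psi\,d\nu\ge\limsup_j\nu\Phi(y_j)\ge f_\infty$. Since $g\ge N\Phi(\cdot,b)+\psi$ everywhere,

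$$\int g\,d\nu\ge N\,\nu\Phi(b)+\int\psi\,d\nu\ge Nf(b)+f_\infty=W .$$

Thus $M'\ge W$.

Let $\mu\in\mathscr M$. Fatou's lemma gives $\int\varphi\,d\mu\le\liminf_i\Phi\mu(x_i)\le g_\infty$. The function $w=N\Phi(a,\cdot)+\varphi-f$ vanishes at $b$ and has a positive lower bound on $Y\setminus\{b\}$. So the three terms on the right of

$$W-\int f\,d\mu=N\big(g(a)-\Phi\mu(a)\big)+\Big(g_\infty-\int\varphi\,d\mu\Big)+\int w\,d\mu$$

are non-negative, and $M\le W$. If $M=W$, all three tend to zero along some sequence $\mu_n\in\mathscr M$. The third term gives $\mu_n(Y\setminus\{b\})\to0$. With $s_n=\mu_n(\{b\})$, the first two then give

$$s_n\Phi(a,b)\to g(a),\qquad s_n\varphi(b)\to g_\infty .$$

Consequently $g(a)\varphi(b)=g_\infty\Phi(a,b)$, that is, $\psi(a)\varphi(b)=t\,\Phi(a,b)$. This contradicts (4), so $M<W$.

It remains to treat the variants. Their sufficiency follows as above from the last sentence of Lemma 1(b). For necessity with (U) deleted, take $b=y_*$ and pass to a subsequence along which $\Phi(x_i,b)$ converges. Omit the first inequality of (5), and put $g(x_*)=(N+1)\|\Phi\|$ unless $x_*=a$. With (L) deleted, take $a=x_*$ and make $\Phi(a,y_j)$ convergent. Omit the second inequality of (5), and put $f(y_*)=c$ unless $y_*=b$. These changes affect only the semicontinuity that is no longer required, and the proof of $M<W\le M'$ is the same. ∎

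The variant with both (U) and (L) deleted is in substance the known double limit criterion of [14], [11] and [6]. The new part of Theorem 3 is that semicontinuity of the data makes every non-critical ladder harmless.

REMARK 2. Let $X=Y$ be compact metrizable, and let $\Phi$ be bounded, universally measurable and continuous off the diagonal. Then (A) holds, whatever the behaviour of $\Phi$ on and near the diagonal.

Indeed, in a critical ladder $\Phi$ must be discontinuous at $(x_*,y_*)$, $(x_*,b)$ and $(a,y_*)$. So $x_*=y_*=a=b$; call this point $s$. We may assume $x_i\ne s$ and $y_j\ne s$. Continuity off the diagonal, (L) and (U) then give

$$\alpha=\lim_j\Phi(s,y_j)<\Phi(s,s)<\lim_i\Phi(x_i,s)=\beta,$$

which is impossible. For example, (C) holds for $2+\operatorname{sgn}(x-y)$ on $[0,1]^2$. This kernel has ladders, and is neither lower semicontinuous in $y$ nor upper semicontinuous in $x$.

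REMARK 3. The kernel of Sion and Wolfe on $[0,1]^2$ equals $-1$ for $x<y<x+\frac12$, equals $0$ for $y=x$ and for $y=x+\frac12$, and equals $1$ elsewhere. Positive sequences $x_i$ and $y_j$ increasing strictly to $\frac12$ form a critical ladder, with $a=0$ and $b=1$. Here $a\ne x_*$ and $b\ne y_*$, so the auxiliary points in (U) and (L) need not be the limits.

REMARK 4. Strict feasibility of the primal problem cannot be omitted from (B), and in (C) the hypothesis $\inf\Phi>0$ cannot be weakened to $\Phi>0$. Let $X=\{1,2\}$ and $Y=\mathbf N\cup\{\infty\}$. Put

$$\Phi(1,n)=1/n,\quad \Phi(1,\infty)=1,\quad \Phi(2,\cdot)=1,\quad g(1)=0,\quad g(2)=1,\quad f=1 .$$

There is no ladder, because $X$ is finite, and (i) and (ii) hold. Nevertheless $\mathscr M=\{0\}$, so $M=0$, while $M'=1$.

Theorem 1 also bounds the gap in a game which does have critical ladders.

THEOREM 4. *Let $\Phi$ be bounded and universally measurable on a product of two compact metrizable spaces. Let $H$ be the supremum of the heights of its critical ladders, with $H=0$ if there are none. Then, with $\mu$ and $\nu$ ranging over probability measures,*

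$$0\le\inf_\mu\sup_\nu\langle\nu,\mu\rangle-\sup_\nu\inf_\mu\langle\nu,\mu\rangle\le H .$$

*The upper bound is attained by some kernel with $H>0$.*

PROOF. The first inequality is evident. Apply Theorem 1 with $R=S=1$, $f\equiv\|\Phi\|$ and $g\equiv-\|\Phi\|$. The functions whose positive parts occur in $P$ and $D$ are then non-negative. The expression defining $P$ does not decrease when $\mu$ is scaled up to mass $1$, and the expression defining $D$ does not increase when $\nu$ is scaled up to mass $1$. Hence

$$P=-\inf_\mu\sup_\nu\langle\nu,\mu\rangle,\qquad D=-\sup_\nu\inf_\mu\langle\nu,\mu\rangle,$$

and Lemma 1(b) gives the second inequality.

For the last assertion take $X=Y=\mathbf N\cup\{\infty\}$. Let $\Phi(x,y)=1$ if $y<x<\infty$ or $x<y=\infty$, and $\Phi(x,y)=0$ otherwise. For all probability measures $\mu$ and $\nu$, we have $\Phi\mu(n)\to1$ and $\nu\Phi(n)\to0$ as $n\to\infty$. The gap is therefore $1$, while $H\le1$. ∎
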